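\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\title{A Short Proof of the Stability-based Generalization Bound\\ for Mixtures of Pointwise and Pairwise Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pointwise and pairwise learning (PPL) trains a model on a weighted sum of a pointwise loss and a pairwise loss. Wang et al.\ (2023) proved a high-probability generalization bound for uniformly stable PPL algorithms. Their proof rests on a moment inequality for weakly dependent sums and on a separate reduction for pairwise losses. We give a short, self-contained proof that uses neither. After averaging over the order in which the examples are revealed, the generalization error of a $\gamma$-uniformly stable algorithm is within $6\gamma$ of an average of martingales whose increments are again martingale sums. One elementary inequality, applied twice, finishes the proof. We recover the theorem with its stated constants, and its factor $\log n$ improves to $\sqrt{\log n}$.
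\end{abstract}

\section{Introduction}
A learning objective may score a model on single examples, as in regression, or on pairs of examples, as in ranking. Pointwise and pairwise learning (PPL) uses both scores at once. The basic generalization guarantee for PPL is Theorem~1 of \citet{wang2023}. It says that a $\gamma$-uniformly stable algorithm trained on $n$ examples, with expected losses bounded by $M$, has generalization error
\[
O\Big(\gamma\log n\,\log(1/\delta)+M\sqrt{\log(1/\delta)/n}\Big)
\]
with probability at least $1-\delta$. Their high-probability results for stochastic gradient descent and regularized risk minimization are derived from it.

The difficulty is that every term of the empirical risk depends on the whole sample through the model. \citet{wang2023} handle the pointwise part with the moment inequality of \citet{bkz2020}. For the pairwise part they quote \citet{lei2020}, whose proof is a further reduction to the same inequality. Table~\ref{tab:proofs} lists the proofs of that inequality known to us and the tools they need.

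This paper makes two contributions. The first is a direct proof of the PPL bound from one averaging identity and one martingale inequality, the latter proved in a few lines of calculus. The proof has no hierarchy of partitions, quotes no concentration inequality, and treats the two losses together. The second, a by-product, is the factor $\sqrt{\log n}$ in place of $\log n$, with constants that do not depend on the mixing weight.

\begin{table}[ht]
\centering\small
\renewcommand\arraystretch{1.3}
\begin{tabular}{lp{3.6cm}p{7.4cm}c}
\hline
Type & Reference & Ingredients of the proof & Factor\\
\hline
Pointwise & \citet{bkz2020} & Nested dyadic partitions; McDiarmid and Marcinkiewicz--Zygmund inequalities in each block & $\log n$\\
 & \citet{nn2026a} & Fixed points of a random map of the cube; Poincar\'e and McDiarmid inequalities; two-copy transfer & $1$\\
 & \citet{nn2026b} & Hoeffding decomposition; weak type $(1,1)$ estimate; Marcinkiewicz interpolation; duality & $1$\\
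\hline
Pairwise & \citet{lei2020} & Reduction to the first row & $\log n$\\
\hline
PPL & \citet{wang2023} & First and fourth rows & $\log n$\\
 & Theorem~\ref{thm:main} below & Identity \eqref{eq:identity} and Lemma~\ref{lem:mart} & $\sqrt{\log n}$\\
\hline
\end{tabular}
\caption{Proofs of high-probability bounds under uniform stability. The last column is the order of the coefficient of $\gamma\log(1/\delta)$.}
\label{tab:proofs}
\end{table}

\section{Related Work}

\textbf{Pointwise and pairwise learning (PPL).}
Mixed objectives have been used for feature selection \citep{liu2016}, image labeling \citep{wang2016} and ranking \citep{lei2017}. The formal setting and the stability notion used below are due to \citet{wang2023}.

\medskip\noindent
\textbf{Generalization analysis.}
\citet{be2002} introduced uniform stability and proved a tail bound with a stability term of order $\gamma\sqrt n$. \citet{fv2019} replaced $\sqrt n$ by logarithmic factors, using recursive sample splitting. \citet{bkz2020} shortened and sharpened that argument, and \citet{lei2020} extended the result to pairwise losses. More recently, \citet{nn2026a,nn2026b} removed the factor $\log n$ from the underlying moment inequality, by two longer arguments.

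The proof of \citet{bkz2020} is the shortest earlier one that we know, and the closest to ours. From it we take the use of moments and the idea of telescoping conditional expectations with the test point held fixed. There, each example has its own chain of dyadic blocks, and a bound is proved for every block at every scale. Here all test points share a single chain, taken in a random order.

The other ingredients also have precedents. Averaging over permutations to reduce a U-statistic to disjoint pairs goes back to \citet{hoeffding1963}. Lemma~\ref{lem:mart} is the inequality of \citet{rio2009}, and its proof is the standard smoothness computation for $L_p$ \citep[see also][]{pinelis1994}. Conditioning on variables in a random order is the mechanism of the pinning lemma \citep{montanari2008,rt2012}, which suggested our argument. \citet{acsz2023} combine exchangeability with martingales to turn leave-one-out bounds into tail bounds for an aggregate of predictors. We have not found identity \eqref{eq:identity} in earlier work.

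\section{Preliminaries}

\subsection{Pointwise and Pairwise Learning}
Let $n\ge2$ and $[n]=\{1,\dots,n\}$. The sample $S=(z_1,\dots,z_n)$ consists of independent draws from a distribution $\rho$ on $\mathcal Z$, and an algorithm is a map $A:\mathcal Z^n\to\mathcal W$. Fix a pointwise loss $f:\mathcal W\times\mathcal Z\to\mathbb R$, a pairwise loss $g:\mathcal W\times\mathcal Z^2\to\mathbb R$ and a weight $\tau\in[0,1]$. All maps are measurable. The population and empirical risks are
\begin{align*}
R(\w)&=\tau\,\E_z f(\w;z)+(1-\tau)\,\E_{z,\tilde z}\,g(\w;z,\tilde z),\\
R_S(\w)&=\frac{\tau}{n}\sum_{i}f(\w;z_i)+\frac{1-\tau}{n(n-1)}\sum_{i\ne j}g(\w;z_i,z_j),
\end{align*}
where $z,\tilde z$ are independent with law $\rho$. A subscript on $\E$ lists the variables that are integrated out. For a pair $x=(z,\tilde z)$, put $\ell(\w;x)=\tau f(\w;z)+(1-\tau)g(\w;z,\tilde z)$. Then
\begin{equation}\label{eq:risks}
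R(\w)=\E_x\,\ell(\w;x),\qquad R_S(\w)=\frac1{n(n-1)}\sum_{i\ne j}\ell\big(\w;(z_i,z_j)\big).
\end{equation}

\subsection{Algorithmic stability}
\begin{definition}[PPL Uniform Stability; \citealp{wang2023}]
The algorithm $A$ is PPL $\gamma$-uniformly stable if, whenever $S,S'\in\mathcal Z^n$ differ in one example,
\[
|f(A(S);z)-f(A(S');z)|\le\gamma\quad\text{and}\quad|g(A(S);z,\tilde z)-g(A(S');z,\tilde z)|\le\gamma
\]
for all $z,\tilde z\in\mathcal Z$.
\end{definition}

\begin{remark}\label{rem:stable}
For such an algorithm, replacing one example changes $\ell(A(S);x)$ by at most $\gamma$ for every $x$. By \eqref{eq:risks}, the same holds for $R(A(S))$. This is all that we use.
\end{remark}

\section{Main Results}

\subsection{Uniform stability-based generalization}
The following theorem is proved in \emph{Supplementary Material B.1}. Logarithms are natural unless a base is shown.

\begin{theorem}\label{thm:main}
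Let $A$ be PPL $\gamma$-uniformly stable, and let $M>0$ satisfy
\[
|\E_S f(A(S);z)|\le M\quad\text{and}\quad|\E_S\,g(A(S);z,\tilde z)|\le M\qquad\text{for all }z,\tilde z\in\mathcal Z.
\]
For every $\tau\in[0,1]$ and $\delta\in(0,1/e)$, with probability at least $1-\delta$,
\begin{align}
&|R_S(A(S))-R(A(S))|\nonumber\\
&\quad\le 6\gamma+e\Big(2\sqrt3\,Mn^{-\frac12}\sqrt{\log(e/\delta)}+4\gamma\sqrt{\log n}\,\log(e/\delta)\Big)\label{eq:new}\\
&\quad\le(4-2\tau)\gamma+e\Big(4M(4-3\tau)n^{-\frac12}\sqrt{\log(e/\delta)}+24\sqrt2\,(2-\tau)\gamma\lceil\log_2n\rceil\log(e/\delta)\Big).\label{eq:old}
\end{align}
\end{theorem}

\begin{remark}
Bound \eqref{eq:old} is Theorem~1 of \citet{wang2023}, with no added hypothesis. Neither $A$ nor $g$ needs to be symmetric. The losses may also take negative values, which matters because their analysis of regularized risk minimization applies the theorem to differences of losses.
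\end{remark}

\begin{remark}
The idea of the proof is as follows. Split the sample at random into $m=\lfloor n/2\rfloor$ pairs and reveal them one at a time. Revealing pair $k$ changes the conditional mean of the centered loss function by $O(\gamma)$. The $m-k$ pairs that are still hidden are interchangeable as test points for this change, so we test it on all of them, with weight $1/(m-k)$ each. The resulting terms add up in squares. The squared weights sum to $\sum_{k=1}^{m-1}1/(m-k)\le\log n$, which explains the factor $\sqrt{\log n}$.
\end{remark}

\begin{remark}
We do not claim the best dependence on $n$. The moment inequalities of \citet{nn2026a,nn2026b} have no logarithmic factor, and can replace that of \citet{bkz2020} in the earlier reductions. The gain here is in the simplicity of the proof.
\end{remark}

\section{Conclusion}
The high-probability bound for uniformly stable PPL algorithms follows from exchangeability and one elementary martingale inequality. Our proof bounds each ordering of the sample separately and ignores any cancellation between orderings. It would be interesting to know whether that cancellation gives an equally short proof with no logarithmic factor.

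\clearpage
\section{A.~~Notations}
Table~\ref{tab:notation} collects the symbols used in the proof.

\begin{table}[h]
\centering\small
\renewcommand\arraystretch{1.2}
\begin{tabular}{|l|l|l|l|}
\hline
$x$ & Test pair $(z,\tilde z)$ & $\ell(\w;x)$ & $\tau f(\w;z)+(1-\tau)g(\w;z,\tilde z)$\\
\hline
$\E_x$ & Expectation over $x\sim\rho\otimes\rho$ & $\E_\pi$ & Average over all permutations $\pi$ of $[n]$\\
\hline
$m$ & $\lfloor n/2\rfloor$ & $\|X\|_p$ & $(\E|X|^p)^{1/p}$\\
\hline
\end{tabular}
\caption{Notation.}
\label{tab:notation}
\end{table}

\section{B.~~Proofs of main theoretical results}

\subsection{B.1~~Proof of Theorem 1}
We need one known lemma, and we include its proof.

\begin{lemma}[\citealp{rio2009}]\label{lem:mart}
Let $p\ge2$, and let $X_0,\dots,X_r$ be bounded random variables with $\E[X_j\mid X_0,\dots,X_{j-1}]=0$ for $1\le j\le r$. Then
\[
\Big\|\sum_{j=0}^rX_j\Big\|_p^2\le\|X_0\|_p^2+(p-1)\sum_{j=1}^r\|X_j\|_p^2.
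\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
By induction it suffices to treat two terms $X,Y$ with $\E[Y\mid X]=0$, and we may assume $\|X\|_p>0$. The function $u(t)=\E|X+tY|^p$ is $C^2$, is positive by Jensen's inequality, and has $u'(0)=0$. By H\"older's inequality,
\[
u''=p(p-1)\,\E\big[|X+tY|^{p-2}Y^2\big]\le p(p-1)\,u^{1-2/p}\,\|Y\|_p^2.
\]
Since $2/p\le1$, we get $(u^{2/p})''\le\frac2p\,u^{2/p-1}u''\le2(p-1)\|Y\|_p^2$. Taylor's formula now gives $u(1)^{2/p}\le u(0)^{2/p}+(p-1)\|Y\|_p^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypotheses give $|\E_S\,\ell(A(S);x)|\le M$, hence $|\ell(A(S);x)|\le M+n\gamma$, so all random variables below are bounded. For $I\subseteq[n]$ and a fixed pair $x$, integrate out the examples outside $I$:
\[
h_I(x)=\E_{(z_j)_{j\notin I}}\big[\ell(A(S);x)-R(A(S))\big].
\]
This is a function of $x$ and $(z_j)_{j\in I}$. Training examples are substituted for $x$ only after this integration. By \eqref{eq:risks}, the bound $M$ and Remark~\ref{rem:stable}, respectively,
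\begin{equation}\label{eq:facts}
\E_xh_I(x)=0,\qquad|h_\emptyset|\le2M,\qquad|h_J-h_I|\le2\gamma\,|J\setminus I|\quad\text{for }I\subseteq J.
\end{equation}
Let $m=\lfloor n/2\rfloor$. Given a permutation $\pi$ of $[n]$, set $I_0=\emptyset$, $d_0=h_\emptyset$ and, for $1\le k\le m$,
\[
x_k=(z_{\pi(2k-1)},z_{\pi(2k)}),\qquad I_k=\{\pi(1),\dots,\pi(2k)\},\qquad d_k=h_{I_k}-h_{I_{k-1}}.
\]
Note that $\pi$ does not reorder the input of $A$.

\medskip\noindent
\emph{Step 1: fix $S$ and average over $\pi$.}
By \eqref{eq:risks}, $R_S(A(S))-R(A(S))=\E_\pi h_{[n]}(x_m)$. At most three indices lie outside $I_{m-1}$, so by \eqref{eq:facts} this quantity is within $6\gamma$ of
\[
G:=\E_\pi h_{I_{m-1}}(x_m)=\sum_{k=0}^{m-1}\E_\pi d_k(x_m).
\]
For $k<i\le m$, swapping the $i$-th and $m$-th pairs of $\pi$ is a bijection on permutations that leaves the function $d_k$ unchanged. Hence $\E_\pi d_k(x_m)=\E_\pi d_k(x_i)$. Averaging over these $m-k$ values of $i$ gives
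\begin{equation}\label{eq:identity}
G=\E_\pi W_\pi,\qquad W_\pi:=\sum_{i=1}^m\sum_{k=0}^{i-1}\frac{d_k(x_i)}{m-k}.
\end{equation}

\noindent
\emph{Step 2: fix $\pi$ and take moments over $S$.}
Now $x_1,\dots,x_m$ are independent with law $\rho\otimes\rho$. For $k<i$, the term $d_k(x_i)$ is a function of $x_1,\dots,x_k$ and $x_i$. It has mean zero in $x_i$ by \eqref{eq:facts}, so Lemma~\ref{lem:mart} applies to the outer sum, with $X_0=0$. For $k\ge1$ it also has mean zero in $x_k$, since $\E_{x_k}h_{I_k}=h_{I_{k-1}}$, and the earlier terms $d_0(x_i),\dots,d_{k-1}(x_i)$ do not involve $x_k$. So the lemma applies to each inner sum too. As $|d_0|\le2M$ and $|d_k|\le4\gamma$ for $k\ge1$, we obtain for $p\ge2$
\[
\|W_\pi\|_p^2\le p\sum_{i=1}^m\Big(\frac{4M^2}{m^2}+p\sum_{k=1}^{i-1}\frac{16\gamma^2}{(m-k)^2}\Big)
=\frac{4pM^2}{m}+16p^2\gamma^2\sum_{k=1}^{m-1}\frac1{m-k}.
\]
Here $m\ge n/3$, and the last sum is at most $\int_{1/2}^{m-1/2}dt/t\le\log n$ by convexity of $1/t$. The triangle inequality in \eqref{eq:identity} yields
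\[
\|G\|_p\le B:=2\sqrt3\,M\sqrt{p/n}+4\gamma p\sqrt{\log n}.
\]

Take $p=\log(e/\delta)>2$. Markov's inequality gives $\Pr(|G|>eB)\le e^{-p}<\delta$, which proves \eqref{eq:new}. Finally, \eqref{eq:old} holds because $2\sqrt3\le4\le4(4-3\tau)$, $\;6+4ep\sqrt{\log n}\le6ep\lceil\log_2n\rceil$ and $6\le24\sqrt2\,(2-\tau)$.
\end{proof}

\end{document}
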